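# The Asymptotic Integrality Gap of the Cardinality Induced Facility Location Formulation under Non-negative Profits is (2e−1)/(e−1), With or Without Cardinality Matching Inequalities

Claude

*Autonomous unpublished manuscript*

In this paper, we determine by how much valid inequalities can strengthen Murthy's cardinality induced formulation of single-source un-capacitated facility location. Strength is measured by the worst ratio of the LP optimum to the integer optimum over all non-negative profits, which may depend on the facility, the customer and the cardinality. With $m$ facilities and any number of customers, we show that this ratio is $\gamma+O(1/m)$, where $\gamma=(2e-1)/(e-1)=2.5819\ldots$. Over the instances in which some facility earns no profit, its supremum is exactly $\gamma$. Both statements remain true after all $p$-Agent Cardinality Matching inequalities are added. These inequalities were claimed to complete the description of the integer hull, but asymptotically they close none of the worst-case gap. The lower bound comes from an explicit family of instances. The upper bound follows from a tight integrality gap theorem for weighted coverage under a multiple-choice knapsack constraint.

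Keywords: Integer Programming, Facility Location, Valid Inequalities, Integrality Gap.

## 1. Introduction

Let $M$ be a set of $m\ge2$ facilities (agents) and $N$ a set of $n$ customers (jobs), each of which must be assigned to one agent. Murthy [11] models these assignments with variables indexed by a cardinality $k\in\{1,\dots,n\}$. Here $y_{ik}=1$ if agent $i$ receives exactly $k$ jobs, and $z_{ijk}=1$ if, in addition, job $j$ is among them. The constraints are:

$$\sum_{i\in M}\sum_{k=1}^n z_{ijk}=1\qquad\forall j\tag{1}$$

$$0\le z_{ijk}\le y_{ik}\qquad\forall i,j,k\tag{2}$$

$$\sum_{j\in N}z_{ijk}=k\,y_{ik}\qquad\forall i,k\tag{3}$$

$$\sum_{k=1}^{n-1}y_{ik}+\sum_{i'\in M}y_{i'n}\le1\qquad\forall i.\tag{4}$$

Let $LP(z,y)$ be the polytope (1)–(4), and $H(z,y)$ the convex hull of its integer points. The main claim of [11] is that adding the $p$-Agent Cardinality Matching ($p$-ACM) inequalities to $LP(z,y)$ yields $H(z,y)$.

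We ask how far apart the two polytopes are, and how much of that distance the $p$-ACM inequalities cover. Using (1) and (3), every linear inequality can be written as $wz\le w_0$ with $w\ge0$. In the spirit of Goemans [8], we therefore compare relaxations over all non-negative *profit* vectors $w=(w_{ijk})$.

Let $Z_{IP}(w)$ and $Z_{LP}(w)$ be the maxima of $wz$ over $H(z,y)$ and $LP(z,y)$. Let $Z_{ACM}(w)$ be its maximum over the points of $LP(z,y)$ that satisfy all $p$-ACM inequalities of [11]. Define

$$\Gamma(m)=\sup\frac{Z_{LP}(w)}{Z_{IP}(w)},\qquad \Gamma_{ACM}(m)=\sup\frac{Z_{ACM}(w)}{Z_{IP}(w)},$$

where the suprema range over all $n$ and all non-zero $w\ge0$. Thus $\Gamma(m)$ is the largest factor by which valid inequalities of any kind can improve the LP bound on such profits. We call agent $i$ *neutral* if $w_{ijk}=0$ for all $j$ and $k$. A neutral agent represents the option of leaving jobs unserved.

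### 1.1 Literature Review

Gouveia and Saldanha-da-Gama [9] indexed location variables by cardinality. Assignment variables were indexed in the same way by Murthy and Ransbotham [12] for generalized assignment, by Di Francesco et al. [5] for concentrator location, and by Murthy [11] for the un-capacitated problem. These papers concentrate on valid inequalities and facets. To our knowledge, the worst-case gap of (1)–(4) has not been determined.

Maximizing $wz$ over $H(z,y)$ is the welfare problem of a singleton congestion game with player-specific payoffs. Blumrosen and Dobzinski [2] gave a constant-factor approximation algorithm for it. As we show, the problem combines maximum coverage with a multiple-choice knapsack constraint. Taken separately, the natural LPs of these two problems have gaps $e/(e-1)$ [1] and $2$ [10].

Chekuri et al. [3] approximate monotone submodular maximization under matroid and knapsack constraints within $e/(e-1)+\epsilon$. They enumerate part of an optimal solution, so their guarantee is not a bound on the LP gap. Schäfer and Zweers [13] give LP-based approximations for coverage with other knapsack-type constraints. The number $(2e-1)/(e-1)$ also occurs in Cohen and Katzir [4], as the guarantee of a greedy algorithm for a different coverage problem.

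Our upper bound uses three known ideas. The potential function is that of Filmus and Ward [6], whose coefficients also appear in Gairing [7]. Sviridenko et al. [15] combine such a potential with a linear term. Setting aside one unit of mass of the largest items goes back to Shmoys and Tardos [14]. The new steps are the choice of prices in Section 3.3 and the treatment, in Section 3.4, of exchanges that the knapsack blocks.

### 1.2 Contributions of this Paper

Throughout, $c=e/(e-1)$ and $\gamma=1+c$.

**Theorem 1.1**

a) For all $m\ge2$, all $n$ and all $w\ge0$, we have $Z_{LP}(w)\le\frac{m}{m-1}\gamma\,Z_{IP}(w)$. If some agent is neutral, then $Z_{LP}(w)\le\gamma\,Z_{IP}(w)$.

b) Let $m\ge6$, $r=m-3$ and $\rho=1-\left(1-\frac1{r-1}\right)^r$. For every $\delta>0$ there is an instance with $m$ agents, one of them neutral, and profits $w\ge0$, such that $Z_{IP}(w)=1$ and $Z_{ACM}(w)\ge1+1/\rho-\delta$.

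Since $1/\rho=c-O(1/m)$, both $\Gamma(m)$ and $\Gamma_{ACM}(m)$ equal $\gamma+O(1/m)$. Over all instances with a neutral agent, both gaps have supremum exactly $\gamma$. In particular, the description of $H(z,y)$ claimed in [11] is incomplete. Section 2.0 proves part b), and Section 3.0 proves part a).

## 2.0 A Lower Bound that Survives the $p$-ACM Inequalities

### 2.1 Points that no $p$-ACM inequality cuts off

A $p$-ACM inequality is built on a set $W$ of $p\le m$ agents. We need only the following features of the definitions in [11].

The *Complete* and *Partial Case I* inequalities, numbered (43) and (55) in [11], have the form

$$\sum_{i,j,k}\alpha_{ijk}z_{ijk}\le\sum_{i,k}\beta_{ik}y_{ik}+p-1,\qquad\alpha_{ijk}\in\{0,1\}.\tag{5}$$

For $k\le n-p$, the coefficient $\beta_{ik}$ is $k-1$ if $i\in W$, and $k$ otherwise. Moreover, some job $j^-$ has $\alpha_{ij^-k}=0$ for all $i\notin W$ and $k<n$. See (42) and (54b) in [11].

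The *Partial Case II* inequality, numbered (57) in [11], is built on $n'\le p$ jobs. Its right-hand side is a constant $\beta_0$ plus a non-negative combination of $y$ variables. For each of $\beta_0$ designated agents $i$, its left-hand side contains a sum of variables $z_{ijk}$ over a range of $k$, for a single job $j$. Every other term on the left has cardinality $k\le n'$ or $k>n-n'$.

**Lemma 2.1** A point $(z,y)\in LP(z,y)$ satisfies every $p$-ACM inequality if

i) $y_{ik}=0$ unless $m<k\le n-m$, and

ii) $\sum_k(y_{ik}+z_{ijk})\le1$ for all $i\in M$ and $j\in N$.

**Proof:** By (1) and (3), $\sum z_{ijk}=\sum ky_{ik}=n$. By i), the left-hand side of (5) is therefore at most

$$n-\sum_{i\notin W}\sum_kz_{ij^-k}=n-1+\sum_{i\in W}\sum_kz_{ij^-k},$$

and the right-hand side equals $n-1+p-\sum_{i\in W}\sum_ky_{ik}$. Summing ii) over $i\in W$ with $j=j^-$ gives (5).

In a Case II inequality, each of the $\beta_0$ single-job sums is at most 1. The other terms on the left vanish by i). □

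**Example 1.** Let $m=3$ and $n=7$. Set $y_{i4}=7/12$ and $z_{ij4}=1/3$ for all $i$ and $j$, and set the other variables to zero. This point satisfies (1)–(4) and the conditions of Lemma 2.1. Two agents cannot both receive four jobs, so $y_{14}+y_{24}+y_{34}\le1$ is valid for $H(z,y)$. At our point, this sum is $7/4$. □

### 2.2 The extremal instances

The construction offers two mutually exclusive ways to earn a profit of 1. One uses nearly all the jobs. The other is a coverage problem on very few jobs. The LP collects almost the full fractional value of both.

**Proof of Theorem 1.1 b):** Take *small* agents $1,\dots,r$, two *large* agents and one neutral agent. Let $J\subset N$ be a set of jobs identified with the vectors $j=(j_1,\dots,j_r)\in\{1,\dots,r-1\}^r$. Then $|J|=(r-1)^r\ge m$. Put $K=n-|J|$, and take $n$ large enough that $K>|J|+r$. The non-zero profits are as follows.

- A large agent with cardinality $K$ earns $1/K$ for each job it receives.
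- For $\ell=1,\dots,r-1$, small agent $i$ with cardinality $k_\ell=|J|+\ell$ earns $1/(\rho|J|)$ for each job $j\in J$ with $j_i=\ell$ that it receives.

Consider an integer solution. If a large agent has cardinality $K$, only $|J|$ jobs remain. No other agent then earns anything, and the profit is 1. Otherwise, only small agents earn. The cardinality of each selects at most one label $\ell$, and at most $\rho|J|$ vectors of $J$ agree with a selected label. Hence $Z_{IP}(w)=1$.

Let $q_\ell=k_\ell-|J|/(r-1)$ and $\epsilon=\sum_\ell q_\ell/K$. Increase $n$ so that $\epsilon\le\min\{1,\delta\}$. For each small agent $i$ and each $\ell$, set

$$y_{ik_\ell}=\frac1r,\qquad z_{ijk_\ell}=\frac1r\ \ (j\in J,\ j_i=\ell),\qquad z_{ijk_\ell}=\frac{q_\ell}{rK}\ \ (j\notin J).$$

For each large agent $i$, set $y_{iK}=z_{ijK}=(1-\epsilon)/2$ for all $j\notin J$. All other variables are zero.

A job in $J$ receives $1/r$ from each small agent. A job outside $J$ receives $\epsilon/r$ from each small agent and $(1-\epsilon)/2$ from each large one. This gives (1). Constraint (2) holds because $q_\ell\le K$, and (3) holds by the choice of $q_\ell$. The sum $\sum_ky_{ik}$ is $1-1/r$ for a small agent and at most $1/2$ for a large one. This gives (4) and condition ii) of Lemma 2.1. Condition i) holds because $m<k_\ell<K\le n-m$.

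The point therefore satisfies every $p$-ACM inequality. Its profit is $(1-\epsilon)+1/\rho$. □

## 3.0 A Matching Upper Bound

### 3.1 Reduction to a coverage problem

Fix $w\ge0$ and $(z,y)\in LP(z,y)$. A *bundle* is a pair $t=(i,S)$ with $\emptyset\ne S\subseteq N$. Its agent is $i(t)=i$ and its *size* is $s_t=|S|/n$.

If $y_{ik}>0$, the vector $(z_{ijk}/y_{ik})_{j\in N}$ lies in $[0,1]^N$ and has sum $k$. It is thus a convex combination of incidence vectors of $k$-subsets. Hence there are *masses* $x_t\ge0$ with

$$y_{ik}=\sum_{|S|=k}x_{(i,S)},\qquad z_{ijk}=\sum_{|S|=k,\ j\in S}x_{(i,S)}.$$

Give $N\times(0,\infty)$ the product of counting measure and length. Bundle $(i,S)$ *covers* the points $(j,a)$ with $j\in S$ and $a\le w_{ij|S|}$. For a set $C$ of bundles, let $f(C)$ be the measure of the set of points covered. Thus $f(C)$ credits each job with its best profit among the bundles of $C$ that contain it. We have $wz=\sum_tx_tf(t)$, and (1), (3) and (4) give

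$$\sum_{t:\,i(t)=i}x_t\le1\ \ \forall i,\qquad\sum_tx_ts_t\le1,\qquad\sum_{t\text{ covers }v}x_t\le1\ \text{ for every point }v.\tag{6}$$

**Definition 3.1** A *selection* is a set of bundles with distinct agents. It is *admissible* if its total size is at most 1. Let $V$ be the maximum of $f$ over admissible selections.

We write $C+t$ and $C-t$ for the addition and removal of a bundle.

**Lemma 3.1** $Z_{IP}(w)\ge\frac{m-1}{m}V$. If some agent is neutral, then $Z_{IP}(w)\ge V$.

**Proof:** Suppose that an admissible selection $C$ leaves some agent unused. Assign each job that occurs in $C$ to a most profitable bundle containing it. Bundle $(i,S)$ receives at most $|S|$ jobs. The numbers $|S|$ sum to at most $n$, so unassigned jobs can be added until each bundle has exactly $|S|$. Give any remaining jobs to the unused agent. Since $w\ge0$, this solution earns at least $f(C)$.

If $C$ uses all $m$ agents, first remove one bundle. The losses $f(C)-f(C-t)$, $t\in C$, sum to at most $f(C)$, so some removal loses at most $f(C)/m$. Removing the bundle of a neutral agent loses nothing. □

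Theorem 1.1 a) now follows from the next result. Its proof uses only (6), so it applies to any weighted coverage function on finitely many items with sizes in $(0,1]$.

**Theorem 3.1** If $x\ge0$ satisfies (6), then $\sum_tx_tf(t)\le\gamma V$.

Every single bundle is admissible, so the case $V=0$ is trivial. For the rest of this section, we scale $f$ so that $V=1$.

### 3.2 The potential function

Following [6], define

$$\Delta_q=\frac1{e-1}\int_0^1e^a(1-a)^{q-1}\,da,\qquad q\ge1.$$

These numbers are positive and decreasing, with $\Delta_1=1$ and $\Delta_2=(e-2)/(e-1)\in(1/4,1/2)$. Integration by parts gives $\Delta_{q+1}=q\Delta_q-1/(e-1)$. Consequently,

$$q\Delta_q\le1\qquad\text{and}\qquad1-\Delta_{q+1}+q\Delta_q=c\qquad(q\ge1).\tag{7}$$

The *multiplicity* of a point in $C$ is the number of bundles of $C$ that cover it. Let $\Phi(C)$ be the integral of the function whose value at a point of multiplicity $q$ is $\Delta_1+\dots+\Delta_q$.

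For $t\notin C$, put $\Phi(t\mid C)=\Phi(C+t)-\Phi(C)$. A point covered by $t$ contributes $\Delta_{q+1}$ to this quantity, where $q$ is its multiplicity in $C$. Hence $\Phi(t\mid C)\le f(t)\le1$, and $\Phi(t\mid C)$ does not increase as $C$ grows.

For a selection $C$, let $C_i$ be $C$ without its bundle at agent $i$, if it has one. Put $\phi_i=\Phi(C)-\Phi(C_i)$.

**Lemma 3.2** For every selection $C$:

a) $\sum_{l\in C}\Phi(l\mid C-l)\le f(C)$, and $\phi_i\ge f(C)-f(C_i)$ for each agent $i$.

b) $\sum_tx_tf(t)\le c\,f(C)+\sum_tx_t\Phi(t\mid C_{i(t)})-\sum_i\phi_i$.

c) If $E_1,E_2\subseteq C_{i(t)}$ and both $E_1+t$ and $E_2+t$ are admissible, then $\Phi(t\mid C_{i(t)})\le1-\frac12f(E_1\cup E_2)$.

**Proof:** We compare the contributions of a single point. Let $q$ be its multiplicity in $C$.

a) If $q\ge1$, the point contributes $q\Delta_q\le1$ to the sum. If it is covered only by the bundle at agent $i$, it contributes $\Delta_1=1$ to $\phi_i$.

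b) Let $\xi\le1$ be the mass of the bundles that cover the point. It contributes $\xi$ on the left. If $q=0$, it also contributes $\xi$ on the right. If $q\ge1$, then by (7) its contribution on the right is at least
$$c+\xi\Delta_{q+1}-q\Delta_q=1-(1-\xi)\Delta_{q+1}\ge\xi.$$

c) We claim that
$$2\Phi(t\mid C_{i(t)})+f(E_1\cup E_2)\le f(E_1+t)+f(E_2+t).$$
A point covered by $t$ contributes 2 on the right. On the left, it contributes at most $2\Delta_2+1\le2$ if $E_1\cup E_2$ covers it, and at most 2 otherwise. For a point not covered by $t$, the comparison is immediate. Finally, the right-hand side is at most $2V=2$. □

### 3.3 Prices and a reference selection

We split the masses as $x=x^H+x^R$ and choose a threshold $\theta\in(0,1/2]$. Let $b$ be the total mass of the bundles of size greater than $1/2$.

I) If $b\le1$, put all of that mass in $x^H$, and set $\theta=1/2$.

II) If $b>1$, go through the bundles in non-increasing order of size. Put their mass in $x^H$ until it totals exactly 1, splitting the last mass if necessary. Let $1-\theta$ be the size of the last bundle used. Then $\theta<1/2$. Also $\theta>0$, since otherwise $x^H$ would exhaust the size constraint in (6), contrary to $b>1$.

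Bundles with $x^H_t>0$ are *head* bundles, and those with $x^R_t>0$ are *regular* bundles. One bundle may be both. Let $h\le1$ be the total mass of $x^H$.

Set $\lambda=1/(2\theta)\ge1$. The *price* of a bundle is $\pi(t)=\lambda s_t$, and the price of a set is the sum of the prices of its members. The *room* left by $t$ is $\omega(t)=\lambda-\pi(t)$. Thus a selection $E+t$ is admissible exactly when $\pi(E)\le\omega(t)$. By construction,

$$\omega(u)\le\tfrac12\ \text{ for head bundles }u,\qquad\omega(t)\ge\tfrac12\ \text{ for regular bundles }t.\tag{8}$$

Either $\lambda=1$ or $h=1$, so $\lambda(1-h)=1-h$. The size constraint in (6) therefore gives

$$\sum_tx^R_t\pi(t)\le\lambda-\sum_ux_u^H\pi(u)=1-h+\sum_ux^H_u\omega(u).\tag{9}$$

**Definition 3.2** A bundle is *light* if its price is at most $1/2$. A *candidate* is a selection of light bundles with total price at most 1. The *reference selection* $C$ is a candidate that maximizes $L=\Phi-\pi$.

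Every candidate is admissible, since $\lambda\ge1$. From now on, $C$ denotes the reference selection. Put

$$P=\pi(C)\le1,\qquad d=1-f(C)\ge0,\qquad\pi_i=P-\pi(C_i)\le\tfrac12,\qquad B=1+P+d.$$

Since $C_i$ is a candidate, $\phi_i\ge\pi_i$. Applying Lemma 3.2 a) to a subset $E\subseteq C$, we obtain

$$f(E)\ge\sum_{l\in E}\Phi(l\mid E-l)\ge\sum_{l\in E}\Phi(l\mid C-l)\ge\pi(E).\tag{10}$$

Define the *gain* of a bundle $t$ with agent $i$ as

$$G(t)=\Phi(t\mid C_i)-\phi_i+\pi_i.$$

Then $G(t)\le\Phi(t\mid C_i)\le1$. Each agent has mass at most 1 and $\phi_i-\pi_i\ge0$, so Lemma 3.2 b) yields

$$\sum_tx_tf(t)\le c(1-d)-P+\sum_tx_tG(t).\tag{11}$$

We need one more estimate. Suppose that $C_i$ can be split into two parts, possibly empty, each of price at most $\omega(t)$. Lemma 3.2 c), together with $f(C_i)\ge1-d-\phi_i$ and $\phi_i\ge\pi_i$, then gives

$$G(t)\le1-\tfrac12f(C_i)-\phi_i+\pi_i\le\tfrac12(1+d+\pi_i).\tag{12}$$

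### 3.4 Bounding the gains

Let $\Lambda$ be the smallest number that is at least 1 and satisfies $G(t)\le\Lambda\pi(t)$ for every regular bundle $t$. A gain can exceed the price only when exchanging $t$ into $C$ fails to give a candidate. The next proposition shows that there is always enough slack to pay for such blocked exchanges.

**Proposition 3.1** We have $\Lambda\le B$. Moreover, every head bundle $u$ satisfies

$$G(u)+\Lambda\,\omega(u)\le B.\tag{13}$$

**Proof:** When proving (13), we write $i'$ for the agent of $u$, and $\omega=\omega(u)\le1/2$. If $\Lambda>1$, we fix a regular bundle $t$ with $G(t)=\Lambda\pi(t)$, and write $i$ for its agent. There are three cases.

***Case I): $\Lambda\le\max\{1,2P\}$.***

Since $P\le1$, we have $\Lambda\le1+P\le B$. If $\Lambda\omega\le P$, then (13) follows from $G(u)\le1$. Otherwise $\Lambda>2P$, so $\Lambda=1$ and $\omega>P$. Then (12) applies to $u$, and
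$$G(u)+\omega\le\tfrac12(1+d+P)+\tfrac12\le B.$$

***Case II): $\Lambda>\max\{1,2P\}$ and $t$ is light.***

Put
$$g=(\Lambda-1)\pi(t)=G(t)-\pi(t)=L(C_i+t)-L(C)>0.$$
Let $Z$ be an inclusion-minimal subset of $C_i+t$ with $L(Z)\ge L(C)+g$. It is a selection of light bundles, but it cannot be a candidate. Hence $\tau=\pi(Z)-1$ is positive, and $t\in Z$. Since $(1-P)(1-2\pi(t))\ge0$,

$$0<\tau\le P+\pi(t)-1\le(2P-1)\pi(t)<g.\tag{14}$$

For $l\in Z$, let
$$\sigma(l)=L(Z)-L(Z-l)=\Phi(l\mid Z-l)-\pi(l).$$
By minimality, $\sigma(l)>0$. Call $l$ *pivotal* if $\pi(l)\ge\tau$. In that case $Z-l$ is a candidate, so $\sigma(l)\ge g$. The bundle $t$ is pivotal, because $Z-t\subseteq C$. By Lemma 3.2 a), every $Y\subseteq Z$ with $\pi(Y)\le1$ satisfies

$$\pi(Y)+\sum_{l\in Y}\sigma(l)\le\sum_{l\in Y}\Phi(l\mid Y-l)\le f(Y)\le1.\tag{15}$$

Suppose that $Z$ has at most two pivotal bundles. Their total price is at most 1. We can therefore delete non-pivotal bundles one at a time, and stop as soon as the price is at most 1. The resulting set $Y$ contains $t$ and has $\pi(Y)>1-\tau$. The left-hand side of (15) then exceeds $1-\tau+g>1$, a contradiction.

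Thus $Z$ has two pivotal bundles $l,l'$ besides $t$, and both belong to $C$. Let $v$ be any of $t,l,l'$. Taking $Y=Z-v$ in (15) gives $1+\tau-\pi(v)+2g\le1$. Hence

$$\pi(t),\ \pi(l),\ \pi(l')>2g.\tag{16}$$

By (16), $\Lambda=1+g/\pi(t)<3/2$. By (14), $P>1-\pi(t)\ge1/2$. Therefore $\Lambda\le B$.

We turn to (13). We have $P-\omega>\frac12-\pi(t)\ge0$, and so
$$(\Lambda-1)\omega\le\frac{g}{2\pi(t)}=g+\frac g{\pi(t)}\left(\tfrac12-\pi(t)\right)\le g+\tfrac12(P-\omega).$$
It thus suffices to show that

$$G(u)+g\le1+\tfrac12(P-\omega).\tag{17}$$

At least one of $l,l'$, say $l$, has an agent other than $i'$. If $\pi(l)\le\omega$, apply Lemma 3.2 c) to $u$ with $E_1=\{l\}$ and $E_2=\emptyset$. With (10) and (16), this gives $G(u)\le1-\pi(l)/2<1-g$. If $\pi(l)>\omega$, then $P-\omega>\pi(l')>2g$, while $G(u)\le1$. In both situations (17) holds.

***Case III): $\Lambda>\max\{1,2P\}$ and $t$ is not light.***

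Here $G(t)>\Lambda/2>\max\{1/2,P\}$, and $\omega(t)\ge1/2$ by (8). Let $E_1$ be a maximal subset of $C_i$ of price at most $1/2$. Let $E_2$ be a maximal subset of $C_i\setminus E_1$ of price at most $1/2$.

Suppose that some $l\in C_i$ lies in neither set. Since $l$ is light, $E_2$ is non-empty. By maximality, any two of $E_1$, $E_2$ and $\{l\}$ have total price greater than $1/2$. Hence $P>3/4$. But Lemma 3.2 c) and (10) give
$$G(t)\le1-\tfrac12\pi(E_1\cup E_2)<\tfrac34,$$
which contradicts $G(t)>P$.

Thus $C_i=E_1\cup E_2$, and (12) applies to $t$. In particular,
$$\Lambda<2G(t)\le1+d+\pi_i\le B.$$
Since $\omega\le1/2<G(t)$, we also have $\Lambda\omega\le2\omega G(t)\le\omega+G(t)-\frac12$. For (13), it therefore suffices to show that

$$G(u)+G(t)+\omega-\tfrac12\le B.\tag{18}$$

i) Suppose that $\omega\ge P-\pi_{i'}$. Then (12) applies to $u$ as well. The left-hand side of (18) is at most $1+d+\frac12(\pi_i+\pi_{i'})\le B$.

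ii) Suppose that $\omega\le P-\pi_i$. Using $G(u)\le1$, the left-hand side of (18) is at most $1+\frac12(d+\pi_i)+P-\pi_i\le B$.

iii) Otherwise $P-\pi_i<\omega<P-\pi_{i'}$, so $i\ne i'$. The set $D=C_i\cap C_{i'}$ has price less than $\omega$. By Lemma 3.2 c),
$$G(u)\le1-\tfrac12f(D)-\phi_{i'}+\pi_{i'}.$$
We claim that
$$\tfrac12f(C_i)+\tfrac12f(D)+\phi_i+\phi_{i'}\ge f(C).$$
A point covered by $D$ contributes at least $\frac12+\frac12$ on the left. Any other point covered by $C$ is covered by one or both of the bundles at $i$ and $i'$. It contributes at least $\Delta_1=1$ in the first case, and $\frac12+2\Delta_2>1$ in the second. This proves the claim.

Combining the claim with the bound on $G(u)$ and the first inequality in (12), we get
$$G(u)+G(t)\le1+d+\pi_i+\pi_{i'}.$$
Now (18) follows from $\pi_i\le1/2$ and $\pi_{i'}+\omega<P$. □

**Proof of Theorem 3.1:** By the definition of $\Lambda$, inequality (9) and Proposition 3.1,

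$$\sum_tx_tG(t)\le(1-h)\Lambda+\sum_ux^H_u\bigl(G(u)+\Lambda\omega(u)\bigr)\le(1-h)B+hB=1+P+d.$$

Substituting in (11) gives $\sum_tx_tf(t)\le c(1-d)+1+d\le c+1=\gamma$. □

Together with Lemma 3.1, this completes the proof of Theorem 1.1.

## 4.0 Concluding Remarks

For non-negative profits, valid inequalities can improve the LP bound of the cardinality induced formulation by a worst-case factor that tends to $(2e-1)/(e-1)$ as $m$ grows. The same factor is still available after every $p$-ACM inequality has been added. The constant has a simple reading: the coverage structure accounts for $e/(e-1)$, and the limited supply of jobs adds one further integer optimum.

The extremal instances also indicate what further cuts must capture. A single very large cardinality excludes many small ones, even when its LP mass is spread over several agents. By Lemma 2.1, such spreading can hide the conflict from all $p$-ACM inequalities.

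Our ratio compares the polytopes in all non-negative directions, including those that depend on cardinality. It is not a bound on the ratio for the usual minimum-cost objective with opening costs. For fixed $m$, Theorem 1.1 determines $\Gamma(m)$ and $\Gamma_{ACM}(m)$ only to within $O(1/m)$, and their exact values remain open.
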